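# Asymptotically Sharp Bounds on the Number of Hidden Neurons in Feedforward Networks with Several Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract—** Huang and Babri proved that $N$ hidden neurons suffice for a single-hidden layer feedforward network (SLFN) to fit any $N$ distinct samples in $\mathbf R^n\times\mathbf R^m$. This paper determines, to first order, the number actually needed when $m\ge2$. For a class of activation functions containing the logistic function, tanh, arctan, the Gaussian, softplus, SiLU and GELU, that number is $mN/(m+2)+o(N)$. The inputs need only be distinct, the targets are arbitrary, and the error is zero. For arctan the remainder is less than $5m$, whatever the value of $N$. Some hypothesis on the activation function is necessary, since the sine function requires all $N$ neurons. We also characterize, with no regularity assumption, the activation functions for which $N$ neurons suffice.

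**Index Terms—** Activation functions, exact interpolation, hidden neurons, multiple outputs, sharp bounds.

## I. INTRODUCTION

A basic measure of the power of a neural network is the number of hidden neurons it needs in order to reproduce a finite training set. When there are several outputs, they all share the same hidden neurons. The question is then how far the hidden weights can be adapted to all outputs at once.

Earlier work on exact fitting follows two lines. The first allows arbitrary distinct inputs. Extending results for the signum function [2], [3], Huang and Babri [1] proved that $N$ hidden neurons suffice for every bounded nonlinear activation function with a limit at one infinity. The same bound holds for continuous nonpolynomial functions [4, Theorem 5.1], and for locally integrable functions that do not agree almost everywhere with a polynomial [5]. These proofs make the hidden layer output matrix invertible, so they cover any number $m$ of outputs but cannot go below $N$ neurons. For one output, Sontag [6] reduced the bound to about $N/2$ for continuous sigmoidal functions having a nonzero derivative at some point. Applied to each output separately, this gives about $mN/2$, which is no gain for $m\ge2$.

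The second line restricts the inputs or changes the architecture. For one output and generic inputs in $\mathbf R^n$, a number of neurons of order $N/n$ suffices. See Baum [7] for binary targets, Bubeck *et al.* [8] for ReLU, and Madden and Thrampoulidis [9] for analytic activation functions. Such bounds fail for collinear inputs. With two hidden layers, a number of order $\sqrt{mN}$ suffices [10], [11].

For an SLFN with a standard activation function, arbitrary inputs and $m\ge2$, we know of no earlier bound $cN$ with $c<1$. We prove that for the usual smooth activation functions the least sufficient number of hidden neurons is
$$\frac{m}{m+2}\,N+o(N).$$
Thus two outputs need asymptotically half of the neurons used in [1], and three outputs need three fifths. The proof constructs groups of $k$ neurons that meet $2k-3$ interpolation conditions for each of two outputs and $k$ conditions for every other output. This accounts for all but six of the group's $(m+2)k$ parameters. The two favored outputs are changed cyclically, and the groups are joined by giving them input weights of very different sizes.

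Several tools come from elsewhere. That high derivatives look locally like sinusoids is a theme of Pólya [12] and Berry [13]. Obtaining all targets from a network with zero output and surjective Jacobian is an idea used in [14] and [9], where the zero output is produced by duplicating every neuron. Here it is produced without duplication. Our way of joining groups is analogous to Viro's patchworking [15]. The differencing argument in Theorem 3.3 is classical in the theory of functional equations; see, for example, [16].

## II. PRELIMINARIES

### A. The Interpolation Problem for N Distinct Samples

Let $(\mathbf x_j,\mathbf t_j)\in\mathbf R^n\times\mathbf R^m$ be $N$ samples with distinct inputs. An SLFN with $k$ hidden neurons and activation function $g$ fits them if
$$\sum_{p=1}^k\boldsymbol\beta_p\,g(\mathbf w_p\cdot\mathbf x_j+b_p)=\mathbf t_j\quad\text{for all }j,\tag{1}$$
where $\boldsymbol\beta_p=(\beta_{p1},\dots,\beta_{pm})\in\mathbf R^m$. Let $W_g(N,m)$ be the least $k$ for which (1) is solvable for every such set of samples, or $\infty$ if there is no such $k$.

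This number does not depend on $n$. Distinct inputs have distinct projections on a suitable line [1, Lemma 2.3], and every problem on a line can be embedded in $\mathbf R^n$. We therefore take $n=1$. The number is also unchanged if $g$ is multiplied by a nonzero constant or its argument undergoes an invertible affine change.

For $0<\theta<\pi$, $s\in\mathbf R$ and $j\in\mathbf Z$, put
$$v_j(\theta,s)=\operatorname{Im}\big(e^{ij\theta}\exp(se^{i\theta})\big)=e^{s\cos\theta}\sin(j\theta+s\sin\theta).$$
Then $\partial_sv_j=v_{j+1}$ and $v_{j+2}-2\cos\theta\,v_{j+1}+v_j=0$.

*Definition 2.1:* A function $g\in C^\infty(\mathbf R)$ has *oscillating derivatives* if there is a nonempty open interval $\Theta\subset(0,\pi)$ with the following property. For each $\theta\in\Theta$ there are real numbers $a_c\ne0$, $\rho_c>0$ and $\xi_c$, defined for all large integers $c$, such that
$$a_c\,\rho_c^{\,j}\,g^{(c+j)}(\xi_c+\rho_cs)\longrightarrow v_j(\theta,s)\qquad(c\to\infty)\tag{2}$$
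for each fixed $j\in\mathbf Z$, uniformly for $|s|\le1$.

Such a function is not a polynomial. Lemma 2.1 verifies the condition for the usual smooth activation functions.

*Definition 2.2:* A *window* is a finite, possibly empty, set of consecutive nonnegative integers. Given windows $I_1,\dots,I_m$, consider the cube of points $z=(z_{lj})$ with $1\le l\le m$, $j\in I_l$ and $|z_{lj}|\le1$. A *block* of $k$ neurons with these windows is a choice of parameters $\beta_{pl},w_p,b_p$ $(1\le p\le k)$, depending continuously on $z$, such that the functions
$$F_{lj}(z)=\sum_{p=1}^k\beta_{pl}\,w_p^{\,j}\,g^{(j)}(b_p)\qquad(j\ge0)$$
satisfy
$$z_{lj}F_{lj}(z)>0\quad\text{whenever }j\in I_l\text{ and }|z_{lj}|=1.\tag{3}$$

Here $F_{lj}$ is the $j$th derivative at the origin of the $l$th output. The simplest blocks have one neuron. Suppose that each $I_l$ is empty or a singleton $\{j_l\}$, and that $g^{(j_l)}(b)\neq0$ for all these $j_l$. Then $w=1$ and $\beta_l=z_{lj_l}/g^{(j_l)}(b)$, with $\beta_l=0$ for empty windows, define a block. We call it an *elementary block*.

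### B. Necessary Lemmas

*Lemma 2.1:* A function $g\in C^\infty(\mathbf R)$ has oscillating derivatives if $g$, or one of its derivatives, is

(a) the restriction of a meromorphic function on $\mathbf C$ with at least one pole;

(b) $P(x)e^{-x^2/2}$, where $P$ is a nonzero polynomial; or

(c) $(1+x^2)^{-\alpha}$, where $\alpha>0$.

*Proof:* Passing to a derivative only shifts $c$ in (2). We may therefore assume that $g$ itself has the stated form.

*Case (a):* The poles are nonreal and occur in conjugate pairs. Only finitely many of them can be nearest to a point of $[0,1]$, and two distinct poles in the lower half-plane are equidistant from at most one real point. Hence some real point has a unique nearest pole $z_0$ in the lower half-plane. Let $\mu$ be its order, put $\zeta(x)=1/(z_0-x)$, and write $(\mu)_j=\mu(\mu+1)\cdots(\mu+j-1)$.

Differentiate the principal parts at $z_0$ and $\bar z_0$, and apply Cauchy's estimate to the remainder, which is holomorphic in a larger disc. After multiplying $g$ by a positive constant, we obtain, for some real $\phi$,
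$$g^{(j)}(x)=(\mu)_j\Big[\operatorname{Im}\big(e^{i\phi}\zeta(x)^{j+\mu}\big)+O\big(|\zeta(x)|^{j+\mu}/j\big)\Big]$$
uniformly on a small open interval $X$. Since $(\arg\zeta)'=\operatorname{Im}\zeta>0$, the set $\Theta=\arg\zeta(X)$ is an open subinterval of $(0,\pi)$.

Given $\theta\in\Theta$, choose $\theta_c\to\theta$ with $(c+\mu)\theta_c+\phi\in2\pi\mathbf Z$, and choose $\xi_c\in X$ with $\arg\zeta(\xi_c)=\theta_c$. Put
$$\rho_c=\frac1{c\,|\zeta(\xi_c)|},\qquad a_c=\frac1{(\mu)_c\,|\zeta(\xi_c)|^{c+\mu}}.$$
Then $\zeta(\xi_c+\rho_cs)=\zeta(\xi_c)/(1-se^{i\theta_c}/c)$. The left side of (2) is therefore
$$\frac{(\mu)_{c+j}}{(\mu)_c\,c^j}\Big[\operatorname{Im}\Big(e^{ij\theta_c}\big(1-se^{i\theta_c}/c\big)^{-c-j-\mu}\Big)+O(1/c)\Big],$$
which tends uniformly to $v_j(\theta,s)$.

*Cases (b) and (c):* First take $P=1$ in (b). Differentiating $g'+xg=0$ and $(1+x^2)g'+2\alpha xg=0$ gives, respectively,
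$$\begin{aligned}&g^{(j+2)}+xg^{(j+1)}+(j+1)g^{(j)}=0,\\&(1+x^2)g^{(j+2)}+2(j+1+\alpha)xg^{(j+1)}+(j+1)(j+2\alpha)g^{(j)}=0.\end{aligned}\tag{4}$$
Up to a nonvanishing factor, $g^{(c)}(x)$ is the Hermite polynomial $H_c(x/\sqrt2)$ in case (b). In case (c) it is the Gegenbauer polynomial $C_c^{\alpha}(-x/\sqrt{1+x^2})$, by the generating function $(1-2yt+t^2)^{-\alpha}=\sum_cC_c^\alpha(y)t^c$. These polynomials have simple zeros. For all large $c$, any fixed open subinterval of $(-1,1)$ contains a zero of $H_c(\sqrt{2c}\,y)$ and a zero of $C_c^\alpha(y)$ [17, Theorems 8.22.9 and 6.1.1].

Thus, for any $\theta\in(0,\pi)$, we can choose a simple zero $\xi_c$ of $g^{(c)}$ and a scale $\rho_c$ with
$$\begin{aligned}&\text{(b)}\quad-\xi_c/(2\sqrt c)\to\cos\theta,&&\rho_c=1/\sqrt c;\\&\text{(c)}\quad-\xi_c/\sqrt{1+\xi_c^2}\to\cos\theta,&&\rho_c=\sqrt{1+\xi_c^2}\,/c.\end{aligned}$$
Let $u_{c,j}(s)$ be the left side of (2), with $a_c$ chosen so that $u_{c,1}(0)=\sin\theta$. Then $u_{c,0}(0)=0$ and $u_{c,j}'=u_{c,j+1}$. For fixed $j$, (4) gives
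$$u_{c,j+2}-(2\cos\theta+o(1))\,u_{c,j+1}+(1+o(1))\,u_{c,j}=0\tag{5}$$
uniformly for $|s|\le1$. For $j=0$ this is a linear differential equation for $u_{c,0}$. Continuous dependence on the coefficients proves (2) for $j=0,1$. Running (5) forward and backward proves it for all $j$.

Finally, let $P$ have degree $\mu$ and write $\varphi=e^{-x^2/2}$. Then $P\varphi=\sum_{t=0}^\mu A_t\varphi^{(t)}$ with $A_\mu\ne0$. With the sequences just chosen for $\varphi$,
$$a_c\rho_c^{\,j}(P\varphi)^{(c-\mu+j)}(\xi_c+\rho_cs)=\sum_{t=0}^\mu A_t\rho_c^{\,\mu-t}u_{c,j-\mu+t}(s)\longrightarrow A_\mu v_j(\theta,s).$$
Dividing by $A_\mu$ and shifting $c$ gives (2). □

The next lemma shows that blocks with adjacent windows can be joined, and that the resulting network fits arbitrary samples.

*Lemma 2.2:* Let $g\in C^\infty(\mathbf R)$. Suppose that there are $S$ blocks, the $l$th window of the $q$th block being $\{j:J_{ql}\le j<J_{q+1,l}\}$, where
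$$0=J_{1l}\le J_{2l}\le\dots\le J_{S+1,l},\qquad J_{S+1,l}\ge N$$
for each $l$. Then $W_g(N,m)$ is at most the total number of neurons in these blocks.

*Proof:* Adding samples if necessary, let the inputs be $x_0,\dots,x_{M-1}$, where $M=\max_lJ_{S+1,l}$. Let $D_jf$ be $j!$ times the divided difference of $f$ at $x_0,\dots,x_j$. Let $\tau_{lj}$ be the same quantity formed from the $l$th components of the targets. By Newton's interpolation formula, it suffices to find outputs $f_l$ with
$$D_jf_l=\tau_{lj}\qquad(1\le l\le m,\ 0\le j<J_{S+1,l}).\tag{6}$$

Let $z^q$ range over the cube of block $q$, and mark the parameters of that block by a superscript $q$. For $\varepsilon>0$ form the SLFN
$$f_l(x)=\sum_{q=1}^S\varepsilon^{\alpha_{ql}}\sum_p\beta^q_{pl}\;g\big(\varepsilon^{S+1-q}w_p^q\,x+b_p^q\big),$$
where $\alpha_{ql}-\alpha_{q-1,l}=J_{ql}-\tfrac12$ for $q\ge2$. Choose $\alpha_{1l}$ so negative that all the numbers
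$$e_{ql}(j)=\alpha_{ql}+(S+1-q)j\qquad(0\le j<M)$$
are negative.

For smooth $f$, the number $D_jf$ is a value of $f^{(j)}$ on the convex hull of the inputs. Applying this to each neuron gives
$$D_jf_l=\sum_{q=1}^S\varepsilon^{e_{ql}(j)}\big(F^q_{lj}(z^q)+o(1)\big)\qquad(\varepsilon\to0),$$
uniformly on the product of the cubes. Now
$$e_{ql}(j)-e_{q-1,l}(j)=J_{ql}-\tfrac12-j.$$
Hence $e_{ql}(j)$ has a unique minimum in $q$, attained at the block whose $l$th window contains $j$. For that $q$,
$$G_{lj}:=\varepsilon^{-e_{ql}(j)}(D_jf_l-\tau_{lj})\longrightarrow F^q_{lj}(z^q)$$
uniformly. By (3) and compactness, for small $\varepsilon$ we have $z^q_{lj}G_{lj}>0$ whenever $|z^q_{lj}|=1$.

The Poincaré–Miranda theorem [18] states that a continuous map $G:[-1,1]^d\to\mathbf R^d$ has a zero if $z_tG_t(z)\ge0$ whenever $|z_t|=1$. The equations (6) correspond one-to-one to the coordinates of the product cube, so the theorem gives a solution. □

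The saving of neurons comes from the following configuration, in which $k$ neurons control $2k-3$ quantities for each of two outputs.

*Lemma 2.3:* Let $k\ge2$ and $h=k-2$, and let $\theta_1,\dots,\theta_k\in(0,\pi)$ be distinct. For $1\le p\le k$, $l=1,2$ and $|j|\le h$, let $u_{plj}(r,s)$ be smooth near $(1,0)$. Suppose that at this point
$$\begin{aligned}u_{plj}&=\sin j\theta_p,\\ \partial_ru_{plj}&=j\sin j\theta_p+(\text{an odd function of }j),\\ \partial_su_{plj}&=\kappa_l\,\eta_p\cos j\theta_p+(\text{an odd function of }j),\end{aligned}\tag{7}$$
where $\eta_p\neq0$ and $\kappa_2\ge\kappa_1>0$. Define
$$\Phi_{lj}(\beta,r,s)=\sum_{p=1}^k\beta_{pl}\,u_{plj}(r_p,s_p).$$
Then there is a point, with all $r_p=1$ and all $s_p=0$, at which $\Phi$ vanishes and has surjective derivative. Consequently, for every neighborhood $V$ of this point there are $\delta>0$ and a continuous map $z\mapsto(\beta,r,s)\in V$, defined for $|z_{lj}|\le1$, along which $\Phi=\delta z$.

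*Proof:* Put $y_p=\cos\theta_p$ and take
$$\beta_{p1}=\gamma_p,\qquad\beta_{p2}=\gamma_py_p,\qquad\gamma_p=\frac1{\sin\theta_p\prod_{p'\ne p}(y_p-y_{p'})}.$$
For $j\ge1$ we have $\sin j\theta=\sin\theta\;U_{j-1}(\cos\theta)$, where the Chebyshev polynomial $U_{j-1}$ has degree $j-1$. For $1\le j\le h$, the number $\Phi_{lj}$ is thus the divided difference of $y^{l-1}U_{j-1}(y)$ at $y_1,\dots,y_k$. It vanishes because this polynomial has degree at most $k-2$. By oddness in $j$, all components of $\Phi$ vanish.

Suppose that $\sum\lambda_{lj}\Phi_{lj}$ has zero derivative at this point. Differentiation in $\beta_{pl}$ gives
$$\sum_{j=1}^h(\lambda_{lj}-\lambda_{l,-j})\,U_{j-1}(y_p)=0\qquad(1\le p\le k).$$
A polynomial of degree less than $k$ with $k$ zeros is zero, so $\lambda_{lj}=\lambda_{l,-j}$. The odd terms in (7) therefore contribute nothing.

Define polynomials $P_l$ of degree at most $h$ by $P_l(\cos\theta)=\sum_j\lambda_{lj}\cos j\theta$. Then $\sum_j\lambda_{lj}\,j\sin j\theta=\sin\theta\,P_l'(\cos\theta)$. Differentiation in $s_p$ and in $r_p$ shows that
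$$P_1+\kappa yP_2\qquad\text{and}\qquad P_1'+yP_2'$$
vanish at every $y_p$, where $\kappa=\kappa_2/\kappa_1\ge1$. Both have degree less than $k$, so both vanish identically. Eliminating $P_1$ gives
$$\kappa P_2+(\kappa-1)yP_2'=0.$$
The operator on the left multiplies $y^t$ by $\kappa+(\kappa-1)t>0$. Thus $P_2=P_1=0$ and $\lambda=0$, which proves surjectivity. The last assertion holds because a smooth map with surjective derivative has a continuous local right inverse. □

*Lemma 2.4:* Let $g$ have oscillating derivatives, let $k\ge2$, and put $h=k-2$. Let $d$ be a positive integer, and let $\theta_1,\dots,\theta_k$ be distinct points of $\Theta\cap(2\pi/d)\mathbf Z$. Let $l_1\ne l_2$ be two outputs, and let $J_1,\dots,J_m$ be nonnegative integers such that $J_{l_1}\equiv J_{l_2}\pmod d$ and
$$\det\big[\sin\big((J_l-J_{l_1}-h+j)\theta_p\big)\big]_{0\le j<k,\ 1\le p\le k}\ne0\qquad(l\ne l_1,l_2).\tag{8}$$
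Then for every sufficiently large integer $T$ there is a block of $k$ neurons whose $l$th window starts at $T+J_l$. Its length is $2k-3$ for $l=l_1,l_2$ and $k$ for every other $l$.

*Proof:* Put $c=T+J_{l_1}+h$ and $d_l=J_l-J_{l_1}$, so that the $l$th window is to start at $c+d_l-h$. Let $a_{cp},\rho_{cp},\xi_{cp}$ be the numbers in (2) for the angle $\theta_p$. Give neuron $p$ the input weight $w_p=\rho_{cp}r_p$, the threshold $\xi_{cp}+\rho_{cp}s_p$, and the output weights $a_{cp}w_p^{-c}\beta_{pl}$. Then $F_{l,c+j}$ is linear in $\beta_{1l},\dots,\beta_{kl}$. For each fixed $j$, the coefficient of $\beta_{pl}$ tends to
$$r_p^{\,j}\,v_j(\theta_p,s_p)\tag{9}$$
as $T\to\infty$, uniformly for $\frac12\le r_p\le2$ and $|s_p|\le1$.

For $l=l_1,l_2$ we have $d_l\theta_p\in2\pi\mathbf Z$. At the orders $c+d_l+j$ with $|j|\le h$, the limiting coefficients are therefore
$$u_{plj}(r,s)=r^{d_l+j}\,v_j(\theta_p,s).$$
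At $(1,0)$ their derivatives in $r$ and $s$ are $(d_l+j)\sin j\theta_p$ and $\sin(j+1)\theta_p$. So (7) holds with $\kappa_l=1$ and $\eta_p=\sin\theta_p$.

For every other $l$, the coefficients (9) on the $l$th window form a $k\times k$ matrix. By (8), it is invertible when all $(r_p,s_p)=(1,0)$. Apply Lemma 2.3 with a compact neighborhood $V$ on which the above bounds on $r_p,s_p$ hold and all these matrices remain invertible. This defines $r$, $s$ and the weights of outputs $l_1,l_2$ as continuous functions of the cube coordinates of those two outputs.

For large $T$, the functions $F_{lj}$ on these two windows differ from $\delta z_{lj}$ by less than $\delta$, so they satisfy (3). For large $T$ the actual matrices of the other outputs are also invertible throughout $V$. Solving the linear systems $F_{lj}=z_{lj}$ on their windows defines the remaining weights continuously in $z$. □

## III. BOUNDS ON THE NUMBER OF HIDDEN NEURONS

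We now prove the main result. By Lemma 2.1 and the invariances noted in Section II-A, it applies to the following activation functions, among others.

- Case (a) covers the logistic function, $\tanh x$, $\arctan x$, $1/(1+x^2)$, softplus $\log(1+e^x)$, SiLU $x/(1+e^{-x})$ and Mish $x\tanh\log(1+e^x)$.
- Case (b) covers the Gaussian, the error function and GELU, whose second derivative is a multiple of $(2-x^2)e^{-x^2/2}$.
- Case (c) covers $x/\sqrt{1+x^2}$ and the multiquadrics $(1+x^2)^{\pm1/2}$.

*Theorem 3.1:* Let $g$ have oscillating derivatives, and fix $m\ge2$. Then
$$\frac{mN}{m+2}\le W_g(N,m)\le\frac{mN}{m+2}+o(N)\qquad(N\to\infty).\tag{10}$$

*Proof:* For fixed inputs in $\mathbf R$, the $mN$ output values of an SLFN with $k$ hidden neurons depend smoothly on its $(m+2)k$ parameters. If $(m+2)k<mN$, the attainable targets form a set of measure zero. This standard count gives the lower bound.

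For the upper bound, fix $k\ge3$ and put $h=k-2$.

*Step 1: The windows.* A *round* consists of $m$ blocks of $k$ neurons. Block $\nu$ favors the pair of outputs $(l_1,l_2)=(\nu,\nu+1)$ if $\nu<m$, and the pair $(1,m)$ if $\nu=m$. Its windows are to have length $2k-3$ for this pair and length $k$ for the other outputs. Each output is favored twice in a round, so its windows have total length
$$L=2(2k-3)+(m-2)k=(m+2)k-6.$$
Let $A_{\nu l}\in[0,L)$ be the total length of the windows of output $l$ in blocks $1,\dots,\nu-1$. Put $B=mL+k$ and
$$J_{\nu l}=lE+l^2B+A_{\nu l},\tag{11}$$
where $E$ is a large integer to be chosen.

*Step 2: The angles.* Fix $\nu$, let $l_1<l_2$ be its pair, and set
$$d=\frac{J_{\nu l_2}-J_{\nu l_1}}{l_2-l_1}=E+(l_1+l_2)B+\frac{A_{\nu l_2}-A_{\nu l_1}}{l_2-l_1}.$$
This is an integer. For $\nu<m$ the denominator is $1$. For $\nu=m$, outputs $1$ and $m$ have each been favored once before, so $A_{m1}=A_{mm}$. Thus $J_{\nu l_1}\equiv J_{\nu l_2}\pmod d$, and $d\to\infty$ as $E\to\infty$.

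Subtracting $(l-l_1)d$ from $J_{\nu l}-J_{\nu l_1}$ gives
$$J_{\nu l}-J_{\nu l_1}\equiv(l-l_1)(l-l_2)B+R_l\pmod d,$$
where
$$R_l=A_{\nu l}-A_{\nu l_1}-(l-l_1)\frac{A_{\nu l_2}-A_{\nu l_1}}{l_2-l_1},\qquad|R_l|\le mL.$$
For $l\ne l_1,l_2$, consider the $k$ consecutive integers
$$n_{lj}=(l-l_1)(l-l_2)B+R_l-h+j\qquad(0\le j<k).$$
They do not depend on $E$. Since $|R_l-h+j|<B$, they are nonzero and have the same sign. The functions $\sin n_{lj}\theta$ are therefore linearly independent, and $\det[\sin n_{lj}\theta_p]_{j,p}$ is a real analytic function of $(\theta_1,\dots,\theta_k)$ that is not identically zero.

It follows that on some nonempty open subset of $\Theta^k$, independent of $E$, the angles are distinct and all these determinants are nonzero. For large $E$ this set contains a point of $(2\pi/d)\mathbf Z^k$. At such a point the determinants equal those in (8). Hence we can fix $E$ so that Lemma 2.4 applies to $J_{\nu1},\dots,J_{\nu m}$ for every $\nu$.

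*Step 3: Joining the blocks.* By Lemma 2.4 there is an integer $T_0\ge0$, depending only on $g,m,k$, such that for every integer $T\ge T_0$ a round exists with windows starting at $T+J_{\nu l}$. Take the rounds with
$$T=T_0+tL,\qquad 0\le t<\lceil N/L\rceil.$$
By (11), the windows of output $l$ follow one another without gaps. They begin at $T_0+J_{1l}$ and have total length at least $N$.

Put $C=T_0+\max_lJ_{1l}$, and place $C$ elementary blocks, numbered $j=0,\dots,C-1$, before the rounds. Block $j$ has window $\{j\}$ for the outputs with $j<T_0+J_{1l}$ and an empty window for the others. It exists because $g^{(j)}\not\equiv0$. Lemma 2.2 now gives
$$W_g(N,m)\le C+mk\Big\lceil\frac N{(m+2)k-6}\Big\rceil,\tag{12}$$
where $C$ does not depend on $N$. Hence
$$\limsup_{N\to\infty}\frac{W_g(N,m)}N\le\frac{mk}{(m+2)k-6}.$$
Letting $k\to\infty$ proves (10). □

For the arctangent, which belongs to the class treated in [1], no limit is needed to construct the blocks. A single round then suffices, and the remainder stays bounded.

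*Theorem 3.2:* For $g=\arctan$, all $N\ge1$ and all $m\ge2$,
$$\frac{mN}{m+2}\le W_g(N,m)\le m\Big\lceil\frac N{m+2}\Big\rceil+4m<\frac{mN}{m+2}+5m.$$

*Proof:* The lower bound was proved above. Put $K=\lceil N/(m+2)\rceil$. If $K\le2$, then $N\le4m$ and $N$ elementary blocks suffice. Otherwise put $k=K-1$, $h=K-3$ and $\theta_p=\pi p/K$ for $1\le p\le k$.

For $w\ne0$ let $\zeta=w/(i-b)$. The map $(w,b)\mapsto\zeta$ is a homeomorphism onto the nonreal complex numbers. For small $x$,
$$\arctan(wx+b)-\arctan b=\operatorname{Im}\log(1-\zeta x),$$
and therefore
$$w^jg^{(j)}(b)=-(j-1)!\,\operatorname{Im}\zeta^j\qquad(j\ge1).\tag{13}$$

Use the $m$ pairs from Step 1 of the preceding proof. For each output, divide the orders in $[0,(m+2)K)$ into $m$ successive intervals. The $\nu$th has length $2K$ if the output belongs to pair $\nu$, and length $K$ otherwise. For each $\nu$ we construct a block of $k$ neurons with $\zeta_p=r_pe^{i(\theta_p+s_p)}$.

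If output $l$ is favored and its interval is $[tK,(t+2)K)$, put $c_l=(t+1)K$ and use the window $\{c_l+j:|j|\le h\}$. Note that $c_l\theta_p\in\pi\mathbf Z$. With the output weights $-\cos(c_l\theta_p)\beta_{pl}$, formula (13) gives
$$\frac{F_{l,c_l+j}}{(c_l+j-1)!}=\sum_p\beta_{pl}\,r_p^{\,c_l+j}\sin\big(j\theta_p+(c_l+j)s_p\big).$$
At $(r_p,s_p)=(1,0)$, the coefficient of $\beta_{pl}$ has derivatives $(c_l+j)\sin j\theta_p$ and $(c_l+j)\cos j\theta_p$. Thus (7) holds with $\kappa_l=c_l$ and $\eta_p=1$, once the two outputs are ordered by the size of $c_l$.

If output $l$ is not favored and its interval is $[tK,(t+1)K)$, use the window $\{tK+1,\dots,tK+k\}$. When all $(r_p,s_p)=(1,0)$, its coefficient matrix is $[\sin j\theta_p]_{1\le j,p\le k}$, up to nonzero row and column factors. This matrix is invertible because the $\cos\theta_p$ are distinct and $U_0,\dots,U_{k-1}$ have degrees $0,\dots,k-1$.

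Apply Lemma 2.3 to the favored pair, on a neighborhood where these matrices stay invertible, and solve $F_{lj}=z_{lj}$ for the other outputs. This gives the block.

In each interval, at most three orders before the window and two after it remain uncovered. Five elementary blocks cover them for all outputs at once. The required thresholds exist because each derivative of $\arctan$, including the function itself, has finitely many zeros. Lemma 2.2 gives $W_g(N,m)\le m(k+5)=mK+4m$. □

Finally, we determine exactly when the original bound $N$ holds. Write $\Delta_ug(x)=g(x+u)-g(x)$.

*Theorem 3.3:* Let $g:\mathbf R\to\mathbf R$ be any function, and let $N,m\ge1$. If $\Delta_u^{N-1}g\not\equiv0$ for some $u$, then $W_g(N,m)\le N$. Otherwise $W_g(N,m)=\infty$. In particular, $N$ hidden neurons suffice for every bounded nonconstant $g$.

*Proof:* Fix distinct inputs $x_1,\dots,x_N$. If the vectors $(g(wx_j+b))_{j=1}^N$ span $\mathbf R^N$, then $N$ of them form a basis and (1) is solvable with $k=N$. If they do not, then after renumbering there is an identity
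$$\sum_{j=1}^N\lambda_j\,g(wx_j+b)=0\quad\text{for all }w,b,\qquad\lambda_1\ne0.$$
Fix $u$. For $t=2,\dots,N$ in turn, put $\sigma=u/(x_1-x_t)$, replace $(w,b)$ by $(w+\sigma,b-\sigma x_t)$, and subtract the previous identity. This applies $\Delta_{\sigma(x_j-x_t)}$ to the $j$th term. It therefore removes term $t$ and applies $\Delta_u$ to the first term. At the end $\Delta_u^{N-1}g\equiv0$. Since $u$ was arbitrary, the first assertion follows.

Suppose now that $\Delta_u^{N-1}g\equiv0$ for all $u$. On the inputs $1,\dots,N$, every network output then has zero difference of order $N-1$, so some targets are unattainable at any width. Moreover, $t\mapsto g(x+tu)$ is a polynomial on the integers. If $g$ is bounded, this polynomial is constant for all $x$ and $u$, and so $g$ is constant. □

## IV. DISCUSSION

An argument that makes the hidden layer output matrix invertible uses only the $m$ output weights of each neuron to fit the targets. Theorem 3.1 shows that the input weight and the threshold can each supply one further condition, apart from a vanishing fraction, even for the worst inputs and targets. Collinear inputs leave a neuron no other parameters, so the constant $m/(m+2)$ cannot be lowered. Allowing output biases changes the required width by at most one, since a constant neuron provides them.

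The saving cannot extend to the whole class of [1]. With the signum function there are finitely many hidden output vectors on given inputs. Fewer than $N$ neurons therefore reach only a finite union of proper subspaces of $\mathbf R^N$ in each output. The Appendix shows that boundedness and analyticity are not enough either, and that Theorem 3.1 is false for $m=1$.

Huang and Babri conjectured that nonlinearity is necessary and sufficient for the bound $N$. Polynomials are known exceptions [4], [5]. Theorem 3.3 gives the exact condition without continuity or measurability. It also shows that the limit at infinity assumed in [1] can be dropped.

Our results have some limitations. The proofs establish existence, and the weights in Lemma 2.2 range over many orders of magnitude, so no numerical stability is claimed. We have not estimated the term $o(N)$ in general. We also leave open whether (10) holds for piecewise linear sigmoidal functions such as the ramp.

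## V. CONCLUSION

For every fixed $m\ge2$ and every activation function with oscillating derivatives, $mN/(m+2)+o(N)$ hidden neurons are necessary and sufficient for an SLFN to fit all sets of $N$ distinct samples exactly. This covers the common smooth sigmoidal, radial and rectifier functions. For the arctangent, the required number is determined to within $5m$ for every $N$.

## APPENDIX

Two examples show that neither hypothesis of Theorem 3.1 can be omitted.

*Example 1:* For $g=\sin$ and $m\ge2$, we have $W_g(N,m)=N$.

The upper bound follows from Theorem 3.3. For the lower bound take the inputs $1,\dots,N$. Let the targets of the first two outputs $f_1,f_2$ be the indicators of the points $1$ and $N$. Let $Y$ be the span of the $k$ hidden neurons, regarded as functions on $\mathbf Z$. The operator $(Rf)(x)=f(x+1)+f(x-1)$ multiplies $\sin(wx+b)$ by $2\cos w$, so it maps $Y$ into itself.

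By induction on $t$, for $0\le t\le(N-1)/2$, the functions $R^tf_1$ and $R^tf_2$ agree on $\{1+t,\dots,N-t\}$ with the indicators of $1+t$ and $N-t$. So for each input $x$, some member of $Y$ equals $1$ at $x$ and vanishes at every other input at least as close to the midpoint. These $N$ functions form a triangular system, and hence $k\ge\dim Y\ge N$.

The sine satisfies (2) at the single angle $\theta=\pi/2$. Thus the interval in Definition 2.1 cannot be replaced by one point.

*Example 2:* Let $g(x)=1/(1+x^2)$ and $m=1$. An SLFN with $k$ hidden neurons computes a rational function with positive denominator and with numerator of degree at most $2k-2$. If it vanishes at $N-1$ inputs and not at the remaining one, then $2k-2\ge N-1$. Hence $W_g(N,1)\ge(N+1)/2$, whereas (10) with $m=1$ would give $N/3+o(N)$.

Since $W_g(N,1)\le W_g(N,2)=N/2+o(N)$, this activation function needs asymptotically the same number of hidden neurons for two outputs as for one.
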